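# Single-Timescale Actor-Critic Can Amplify On-Policy Errors Super-Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the critic must be in the single-timescale actor-critic method of Fu, Yang and Wang (2020), which alternates a KL-regularized policy update at temperature $\beta$ with one Bellman backup. Critic errors are measured under the current policy, and only the optimal policy is assumed to be covered. Let $H$ be the effective horizon. For $\beta=1$, we construct an MDP of size polynomial in $H$ on which errors of size $\exp(-\Omega(H^2))$ keep every late iterate a constant away from optimal. The bi-level method tolerates errors of size $\exp(-\mathrm{polylog}\,H)$ under the same assumptions.

We also prove matching upper bounds. Up to logarithmic factors, the exponent of the required accuracy is $H/\beta$ for $\sqrt H\ll\beta\ll H$, and it jumps to $H^2/(\beta+\beta^2)$ for $\beta\ll\sqrt H$. Consequently, with inverse-polynomial critic errors, the best worst-case regret over all temperatures is $\tilde\Theta(H^2)$.

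## 1 Introduction

An actor-critic method improves a policy using an estimate of its action-value function. In the bi-level form, each policy is fully evaluated before it is changed. In the single-timescale form, the critic takes one step for each step of the actor. Fu et al. (2020) study the version in which this step fits one Bellman backup by on-policy regression. With $H=(1-\gamma)^{-1}$ and temperature $\beta=K^{1/2}$, they bound the regret of $K$ iterations by $O(H^3K^{1/2}\log|\mathcal A|)$.

Later work suggests that such small actor steps are unnecessary. With exact backups, every constant temperature gives an $O(1/K)$ rate (Liu et al., 2025). However, regression is accurate only where the data lie, and Fu et al. (2020) need two concentrability conditions to propagate its errors. The first says that the current policy covers the optimal policy. The second concerns all sequences of policies. We observe that the second, as stated, forces the regret of every policy to be zero (Proposition 4.3). This leads us to ask:

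> *If only the optimal policy is covered, how accurate must a single-timescale critic be, and how fast may the actor move?*

The difficulty is delay. An error can be made in a region that the current policy almost never visits, and it then travels backward by one transition per iteration. By the time it reaches a rarely chosen action, that action may have become likely. The question is how much the probability of a path can grow in $H$ iterations.

Advantages telescope along a path, and they allow growth by a factor of about $\exp(H/\beta)$. We identify a second, stronger mechanism. The backup averages the old critic under a policy that has just been tilted toward that critic. An oscillating critic can exploit this bias to increase the probabilities of $\Theta(H)$ consecutive actions simultaneously, without changing the estimated state values along the path. The errors that then pass along the path sustain the oscillation.

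**Contribution.** Let $\delta^*$ be the largest on-policy critic error that guarantees a small constant average regret, as defined in §4. We prove the following bounds, where $\tilde\Theta$ hides a factor of at most $\log^3H$.

| Temperature | $\log(1/\delta^*)$ |
|---|---|
| $\beta\ge H\log^2H$ | $O(\log H)$ |
| $C\sqrt{H\log H}\le\beta\le cH$ | $\tilde\Theta(H/\beta)$ |
| $1\le\beta\le c\sqrt{H/\log H}$ | $\tilde\Theta(H^2/\beta^2)$ |
| $\beta\le1$ | $\tilde\Theta(H^2/\beta)$ |

With inverse-polynomial errors, the regret bound of Fu et al. (2020) therefore improves to $\tilde O(H^2)$ under the stationary distribution of the optimal policy, without their second condition. No temperature improves it further. We also show that subtracting the KL penalty from the critic's target removes the term in $H^2$ from the exponent, and that full evaluation removes all polynomial dependence of the exponent on $H$.

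**Related Work.** The iteration is a case of mirror descent modified policy iteration (Geist et al., 2019), whose analysis builds on Scherrer et al. (2015). Our regret decomposition and residual recursion come from these works and from Fu et al. (2020). Liu et al. (2025) prove last-iterate convergence at every constant stepsize and treat sampling from a generative model. Chen et al. (2026) obtain linear convergence for regularized problems, and their stochastic result uses a behavior policy that visits every state-action pair. Vieillard et al. (2020) analyze the variant with the KL penalty in the target and compare the two targets empirically. Olshevsky and Gharesifard (2022) and Chen and Zhao (2022) study convergence to stationary points with incremental linear critics. None of these results determines the tolerance to on-policy errors.

Guarantees under coverage of a single policy go back to Kakade and Langford (2002). Bi-level methods are analyzed by Liu et al. (2019), Agarwal et al. (2021), and Xiao (2022), whose telescoping argument we use in Proposition 4.6. Scherrer (2014) compares the concentrability coefficients in upper bounds for several schemes. Sending adversarial errors along a chain is a classical way to prove that sup-norm bounds are tight (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012), and our simpler example is in that tradition. The amplification in those examples is polynomial in $H$. We know of no earlier lower bound with an exponent quadratic in $H$.

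**Roadmap.** The model and the updates appear in §2 and §3. We state the results in §4 and explain the main ideas in §5. The appendices contain complete proofs.

**Notation.** We write $\rho f=\mathbb E_\rho[f]$ and $\|f\|_{\rho,2}=(\rho f^2)^{1/2}$. The function $\langle\pi,Q\rangle$ maps $s$ to $\sum_a\pi(a|s)Q(s,a)$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Background

We consider finite discounted MDPs with rewards $|r|\le1$ and discount factor $\gamma=1-1/H\in(0,1)$. Each state has at most $|\mathcal A|$ available actions. Values are normalized as
$$Q^\pi(s,a)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^ir(s_i,a_i)\,\Big|\,s_0=s,a_0=a\Big],\qquad V^\pi=\langle\pi,Q^\pi\rangle .$$
Let $\mathbb P$ take the expectation over the next state. Define $\mathbb P^\pi Q=\mathbb P\langle\pi,Q\rangle$ and $\mathbb T^\pi Q=(1-\gamma)r+\gamma\mathbb P^\pi Q$.

We assume that each policy has a unique stationary distribution. We fix an optimal policy $\pi^*$ with action-value function $Q^*$, stationary state distribution $\nu^*$, and stationary state-action distribution $\rho^*$.

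## 3 Algorithms

**Actor Update.** Starting from the uniform policy $\pi_0$, let
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(Q_k(s,a)/\beta\big).\tag{3.1}$$
Let $\rho_k$ be the stationary state-action distribution of $\pi_k$. We write $\mathbb P_k=\mathbb P^{\pi_k}$, $V_k=\langle\pi_{k+1},Q_k\rangle$, and $\kappa_k(s)=\mathrm{KL}(\pi_{k+1}(\cdot|s)\,\|\,\pi_k(\cdot|s))$. Then (3.1) gives
$$\log(\pi_{k+1}/\pi_k)=(Q_k-V_k)/\beta+\kappa_k.\tag{3.2}$$

**Critic Update.** The single-timescale critic is
$$Q_{k+1}=\mathbb T^{\pi_{k+1}}Q_k+\epsilon_{k+1},\tag{3.3}$$
where $\epsilon_{k+1}$ is the regression error. A *run* is a sequence satisfying (3.1) and (3.3). For comparison, we also consider the KL-corrected critic and the bi-level critic,
$$Q_{k+1}=\mathbb T^{\pi_{k+1}}Q_k-\gamma\beta\,\mathbb P\kappa_k+\epsilon_{k+1},\tag{3.4}$$
$$Q_{k+1}=Q^{\pi_{k+1}}+\epsilon_{k+1}.\tag{3.5}$$

## 4 Theoretical Results

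We study $\mathrm{Reg}(K)=\sum_{k=1}^K\rho^*(Q^*-Q^{\pi_k})$ under two assumptions.

**Assumption 4.1** (On-Policy Critic Error). We have $\|Q_k\|_\infty\le1$ for $k\ge0$ and $\|\epsilon_k\|_{\rho_k,2}\le\delta$ for $k\ge1$.

**Assumption 4.2** (Coverage of the Optimal Policy). We have $\|\mathrm d\rho^*/\mathrm d\rho_k\|_{\rho_k,2}\le\phi^*$ for $k\ge1$.

Assumption 4.1 uses the norm in which Fu et al. (2020) control their linear and neural critics. Assumption 4.2 is part (i) of their concentrability assumption. Since $\mathbb P_k$ is nonexpansive in $\|\cdot\|_{\rho_k,2}$, the Cauchy–Schwarz inequality gives
$$\rho^*\mathbb P_k^i|\epsilon_k|\le\phi^*\delta\qquad\text{for all }i\ge0.\tag{4.1}$$
Part (ii) of their assumption includes the hypothesis of the next proposition, which is why we drop it.

**Proposition 4.3.** Suppose that $\rho\,\mathbb P^{p_1}\cdots\mathbb P^{p_j}$ is absolutely continuous with respect to $\rho^*$ for all $j\ge1$ and all policies $p_1,\dots,p_j$. Then $Q^\pi=Q^*$ on the support of $\rho$ for every policy $\pi$.

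*Proof.* The proof is in §C.1. ∎

Our main result is the following construction.

**Theorem 4.4** (Lower Bound). Let $H$ exceed an absolute constant. Suppose that either

1. $\beta\le cH$ and $\delta=\exp(-cH/\beta)$, or
2. $\beta\le c\sqrt{H/\log H}$ and $\delta=\exp\big(-cH^2/(\beta+\beta^2)\big)$.

Then there exist an MDP with $\mathrm{poly}(H)$ states and actions and a run with $Q_0=0$ that satisfies Assumptions 4.1 and 4.2 with $\phi^*=3$, such that
$$Q^*(s,a)-Q^{\pi_k}(s,a)\ge1/1500\qquad\text{for all }(s,a)\text{ and all }k\ge k_0.$$
Here $k_0=O(H)$ in case 1 and $k_0=O(H^4)$ in case 2.

*Proof.* The proof is in §A.1. ∎

In these MDPs, every policy restarts with probability $1/H$ per step, so mixing takes $O(H)$ steps. Moreover, $\epsilon_k$ vanishes outside a set of $\rho_k$-measure at most $\delta^2$. Far fewer than $\delta^{-2}$ on-policy samples are therefore unlikely to contain any pair with a nonzero error.

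The next theorem shows that both exponents are tight.

**Theorem 4.5** (Upper Bound). Let $\varepsilon\in(0,1]$ and $L=\log(16H^2/\varepsilon)$. Define
$$\Psi=\begin{cases}H/\beta,&\beta\ge10\sqrt{HL},\\ H/\beta+H^2/(\beta+\beta^2),&\text{otherwise.}\end{cases}$$
Suppose that a run satisfies Assumptions 4.1 and 4.2 with
$$\phi^*\delta\le\exp\big(-CL(1+L^2\Psi)\big).\tag{4.2}$$
Then for every $K\ge1$,
$$\mathrm{Reg}(K)\le\beta H\log|\mathcal A|+5HL+\varepsilon K.$$

*Proof.* The proof is in §A.2. ∎

Define $\delta^*$ as the supremum of those $\delta$ for which every run with $\phi^*=3$ has $\limsup_K\mathrm{Reg}(K)/K\le1/2000$. Theorems 4.4 and 4.5 give the table in §1. In particular, $\log(1/\delta^*)$ jumps from $\tilde\Theta(\sqrt H)$ to $\tilde\Theta(H)$ as $\beta$ decreases through a window of logarithmic ratio around $\sqrt H$.

The other two critics are more tolerant.

**Proposition 4.6.** For every $\beta>0$, Theorem 4.5 holds for the critic (3.4) with $\Psi=H/\beta$, and for the critic (3.5) with $\Psi=1/\beta$.

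*Proof.* The proof is in §C.2. ∎

Finally, we optimize the temperature.

**Corollary 4.7.** Fix a sufficiently large constant $a$. Let $H$ be sufficiently large, $K\ge H^2$, $\delta=K^{-a}$, and $\phi^*=3$. For some $\beta=\Theta(H\log^2K)$, every run has regret $O(H^2\log^2K\cdot\log|\mathcal A|)$. For every $\beta>0$, some run on an MDP of size $\mathrm{poly}(H)$ has regret $\Omega(H^2/\log K)$.

*Proof.* The proof is in §A.3. ∎

By comparison, Theorem 4.5 gives regret $\tilde O(H)$ when $\delta=0$ and $\beta=1$. Inverse-polynomial on-policy errors thus cost a factor of $H$, up to logarithms.

These results concern worst-case critic errors and an exact actor. Theorem 4.4 limits what can be deduced from an on-policy regression guarantee, and it does not claim that a particular solver produces these errors. It also does not apply to Bellman-complete, well-conditioned linear features, for which the on-policy norm controls the sup norm.

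## 5 Proof Sketch of Theorems 4.4 and 4.5

Both proofs are organized around the two terms in (3.2).

**Part 1.** For the lower bound, place a corridor of length $\Theta(H)$ behind a bad action. While the action is rare, the critic may fill the corridor with optimistic values. These arrive over the next $\Theta(H)$ iterations and multiply the weight of the action by $\exp(\Theta(H/\beta))$. This gives case 1.

For case 2, give $\Theta(H)$ states of the corridor two exits whose estimated values oscillate in opposite phases. The updated policy always favors the exit that currently looks better. Their weighted average can therefore be exactly zero while their total weight decays at rate $b\asymp1/(\beta+\beta^2)$. In $\Theta(H)$ iterations, the probability of traversing the corridor rises from $\exp(-\Theta(bH^2))$ to nearly one. A signal inserted at the far end before this happens emerges intact afterward. We use many such corridors to generate the oscillation that they themselves require.

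**Part 2.** For the upper bound, we compare a trajectory generated by $\pi_k,\pi_{k-1},\dots$ with one generated by a fixed policy, to which (4.1) applies. Their log-likelihood ratio is a sum of (3.2) over steps and iterations. We group this sum into $\tilde O(H)$ diagonals.

On each diagonal the advantages telescope, and they contribute $\tilde O(1/\beta)$ in expectation. The terms $\kappa_k$ contribute $\tilde O(H/(\beta+\beta^2))$. By telescoping squared values, we also bound their contribution by $O(\beta^{-2})$ times the divergence accumulated so far, plus a lower-order term. The resulting growth factor $\exp(\tilde O(H/\beta^2))$ explains the threshold at $\sqrt H$.

## A Proofs of Theorems

### A.1 Proof of Theorem 4.4

Let $H\ge60$, $g=\gamma^2$, $\lambda=10\beta$, and $T=\lfloor H/30\rfloor$. Bernoulli's inequality gives $g^{7T+1}\ge1/2$.

A *module* is a finite MDP with discount factor $g$ and an entry pair $e$, whose state has one action and no incoming transitions. Its rewards vanish except at *terminals*. A terminal is an absorbing single-action state whose reward, and hence value, lies in $[-1,0]$. We put hats on the rewards, transitions, and true values of a module.

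A *schedule* of length $D$ consists of *entries* $q_k$ and *weights* $W_k>0$ on state-action pairs, for $0\le k\le D$, such that
$$|q_k|\le5,\qquad W_k=W_{k-1}\exp(q_k/\lambda),\qquad q_0(e)=0,\qquad W_0(e)=1.$$
Let $p_k(\cdot|s)\propto W_k(s,\cdot)$, and call $v_k=\langle p_k,q_k\rangle$ the *output*. Thus $p_k$ plays the role of $\pi_{k+1}$. A pair is *faulty* at time $k\ge1$ if $q_k\ne(1-g)\hat r+g\hat{\mathbb P}v_{k-1}$ at that pair. In the two schedules below, terminal entries equal their true values.

The following lemma turns a finite schedule into a run that fails forever.

**Lemma A.1.** Let $n=2D+2$, $Z=\sum_{k=0}^DW_k(e)$, and $\alpha,\xi\in(0,1]$. Suppose that:

- (a) $\hat Q^*(e)\le-\alpha$.
- (b) For all $1\le k\le D$ and $j\ge0$, the chain started from $e$ under $p_{k-1}$ has probability at most $\xi$ of being, at step $j$, in a pair that is faulty at time $k$.
- (c) $W_D(e)\le1$ and $Z\ge n/\xi$.
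- (d) The times $k$ with $\hat Q^{p_k}(e)\le-1/16$ contribute at least half of $Z$.

Then an MDP consisting of $n$ copies of the module and two further states has a run as in Theorem 4.4, with
$$\delta=3\sqrt\xi,\qquad k_0=O\big((H+D)/\alpha+\lambda\|\log W_0\|_\infty\big).$$

*Proof.* The proof is in §D.1. ∎

**Part 1.** We prove case 1. Let $e$ lead along a deterministic path of $T$ states to a terminal of value $-1$. Set $q_0=1$ on the path and $W_0=1$ everywhere. Run without faults for $D=3T$ steps.

Then $q_k(e)=g^k$ for $1\le k\le T$, and $q_k(e)=-g^{T+1}\le-1/2$ afterward. Hence $W_D(e)\le1$ and $Z\ge(T/2)\exp(T/(4\lambda))$. The true value of $e$ is at most $-1/2$. Since $n\le8T$, Lemma A.1 applies with $\alpha=1/2$ and $\xi=16\exp(-T/(4\lambda))$. This proves case 1 for sufficiently small $c$.

**Part 2.** We prove case 2. Let $M=64T^2$, $D=4TM$, and $\operatorname{tent}(j)=\max\{0,T-|j-T|\}$. For a number $w\in[1/16,1]$ chosen below, let
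$$b=\frac w\lambda\tanh\frac w{2\lambda}.$$
Then $b\le1/\lambda$ and $b=\Omega(1/(\lambda+\lambda^2))$. For small $c$ and large $H$, the hypothesis of case 2 gives, uniformly in $w$,
$$\exp(T/(4\lambda))\ge2D+2,\qquad\lambda bT\ge12,\qquad\exp(bT/2)\ge100T^2.\tag{A.1}$$

**Channels.** A *channel* with start time $t\in\mathbb Z$ is a deterministic path $x_1,\dots,x_{7T}$ followed by a terminal. Each state has a forward action. The first $T$ states, called *gates*, also have two exits, denoted by $+$ and $-$. At each gate $x$, prescribe
$$q_k(x,\pm)=-\lambda b\pm(-1)^kw,\qquad W_k(x,\pm)=\frac{\exp\big(-b(k-t+2T)\pm(-1)^kw/(2\lambda)\big)}{2\cosh(w/(2\lambda))}.\tag{A.2}$$
These satisfy the weight recursion. The total exit weight is $\exp(-b(k-t+2T))$, and the weighted average of the exit entries is $-\lambda b+w\tanh(w/(2\lambda))=0$.

If the forward entries at $x$ are $f_k$, give the forward action the weight $\exp(S_k/\lambda)$, where $S_k=\sum_{j\le k}f_j$. Then
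$$v_k(x)=\frac{f_k}{1+\exp\big(-b(k-t+2T)-S_k/\lambda\big)}.\tag{A.3}$$
The *signal* of a channel at time $k$ is $gv_{k-1}(x_1)$. It is the fault-free entry of an action leading to $x_1$. A *waveform* is a sequence $(u_j)$ supported on $1\le j\le4T$, with $|u_j|\le2$ and nonnegative partial sums.

**Lemma A.2.** Forward entries bounded by $5$ can be chosen for all $k\in\mathbb Z$ in either of the following ways.

- (i) The terminal has value $0$, and the signal is $u_{k-t}$ for any prescribed waveform $u$.
- (ii) The terminal has value $-1$. The signal lies in $[-1,0]$ and vanishes for $k\le t+4T$. For $t\le k\le t+3T$, an action leading to $x_1$ has true value at most $-1/4$ under $p_k$.

In both cases, the only forward action that can be faulty is the one at $x_{7T}$, and only at times $k\le t-3T$. At those times, $p_{k-1}$ traverses the channel with probability at most $\exp(-bT^2)$.

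*Proof.* The proof is in §D.2. ∎

A *hub* is a state whose actions lead to separate channels of type (i). An action with waveform $u$ and start time $t$ has entry $u_{k-t}$ and weight $\exp(\sum_{j\le k-t}u_j/\lambda)$. It is never faulty.

**Generating the Oscillation.** We now choose the transitions of the exits so that (A.2) has no faults. Consider the waveform whose partial sums are
$$\operatorname{tent}(\lfloor j/2\rfloor)+\mathbf 1\{j\text{ is odd}\},\qquad0\le j\le4T.$$
It has $u_j=1$ for odd $j$ and $u_j\in\{0,-2\}$ for even $j$, and its total sum is zero. Let the hub $h_+$ have one channel with this waveform for each even $t\in[-4T,D]$. Define $h_-$ by adding one to all start times.

At each time $k\in[0,D]$, the values of $k-t$ at $h_+$ include every integer in $[1,4T]$ with the parity of $k$. All remaining actions have entry $0$ and weight $1$. Hence the output and the total weight $\Sigma_k$ of $h_+$ depend only on the parity of $k$. Denote the output by $y_1$ at odd times and $y_0$ at even times. At $h_-$ these outputs are interchanged.

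We have $y_0\in[-2,0]$. At odd times, some action with entry $1$ has weight at least $\exp(T/\lambda)$, so (A.1) gives $y_1\in[1/2,1]$. By Jensen's inequality,
$$\Sigma_{k-1}/\Sigma_k=\langle p_k,\exp(-q_k/\lambda)\rangle(h_+)\ge\exp(-v_k(h_+)/\lambda).$$
Multiplying over two consecutive times gives $y_0+y_1\ge0$.

The numbers $y_0$ and $y_1$ do not depend on $w$. We may therefore set
$$w=\frac{g(y_1-y_0)}4\in[1/16,1],\qquad\zeta=\frac{y_0+y_1}2+\frac{2\lambda b}g.$$
Since $\lambda b\le w$, we have $0\le\zeta\le y_1\le1$. Let each exit $\pm$ lead with equal probabilities to $h_\pm$ and to a terminal of value $-\zeta$. For $1\le k\le D$, its fault-free entry is
$$\frac g2\big(v_{k-1}(h_\pm)-\zeta\big)=-\lambda b\pm(-1)^kw.$$
This agrees with (A.2). Thus no exit is faulty, including the exits in the channels of $h_\pm$.

**Raising the Entry Weight.** Let $u^\circ$ be the waveform with partial sums $\operatorname{tent}(j)$. Let a third hub $h$ have $M$ channels with waveform $u^\circ$ and start times $2Tm-1$, for $0\le m<M$. Their signals have disjoint supports in $[0,D/2-1]$.

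Write $\psi(j)=\exp(j/\lambda)/(\exp(j/\lambda)+M-1)$. Over the support of one signal, the outputs of $h$ sum to
$$\sum_{j=1}^T\psi(j)-\sum_{j=0}^{T-1}\psi(j)=\psi(T)-\psi(0)\in[1/4,1].$$
Let $G=M(\psi(T)-\psi(0))$ and $\Gamma_k=\sum_{j=0}^{k-1}(v_j(h)-G/D)$. Then $\Gamma_0=\Gamma_D=0$ and $\Gamma_{D/2}=G/2\ge8T^2$. Let $k^*$ maximize $\Gamma_k$ over $[0,D]$. Since $|\Gamma_k-\Gamma_{k-1}|\le2$, we have $4T^2\le k^*\le D-4T^2$.

Set $t^*=k^*-T$. Let $e$ lead with probability $1/4$ to each of the following:

- the hub $h$;
- a terminal of value $-G/D$;
- a channel of type (i) with waveform $u^\circ$ and start time $t^*$;
- a channel of type (ii) with start time $t^*$.

Give $e$ its fault-free entries for $1\le k\le D$. Then
$$\lambda\log W_k(e)\le\tfrac14\big(g\Gamma_k+\operatorname{tent}(k-t^*)\big),\tag{A.4}$$
with equality for $k\le t^*+4T$.

**Verification.** We check Lemma A.1 with $\xi=\exp(-bT^2)$.

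(a) All rewards are nonpositive, so $\hat Q^*(e)\le-gG/(4D)\le-1/(128T)$.

(b) To be in a faulty pair at step $j$, the chain must be at the first state of that pair's channel at step $j-7T+1$ and must then traverse the channel. Conditioning on the state at that step and applying Lemma A.2 gives the bound $\xi$.

(c) By (A.4), $W_D(e)\le1$ and $\lambda\log W_{k^*}(e)\ge T^2+T/4$. Together with (A.1) and $b\le1/\lambda$, this gives $Z\ge n/\xi$.

(d) For $k\in[t^*,t^*+2T]$, the channel of type (ii) gives $\hat Q^{p_k}(e)\le-1/16$. For all other $k$, (A.4) and (A.1) give $W_k(e)\le W_{k^*}(e)/n$. Those times therefore contribute at most half of $Z$.

Take $W_0=1$ at all single-action states. Then $\lambda\|\log W_0\|_\infty=O(D)$. Lemma A.1 yields $k_0=O(H^4)$ and $\delta=3\exp(-bT^2/2)$, on an MDP with $O(H^7)$ states and $O(H^3)$ actions. This proves case 2. ∎

### A.2 Proof of Theorem 4.5

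Let $\theta=\exp(-L)=\varepsilon/(16H^2)$ and $J=\lceil HL\rceil$. Then $\gamma^J\le\theta$, and (4.2) gives $\phi^*\delta\le\theta$. Also, $|\epsilon_k|\le2$. We split $Q^*-Q^{\pi_k}$ into $Q^*-Q_k$ and $Q_k-Q^{\pi_k}$.

**Part 1.** By (3.3),
$$Q^*-Q_{k+1}=\gamma\mathbb P^{\pi^*}(Q^*-Q_k)+\gamma\mathbb P\big(\langle\pi^*,Q_k\rangle-V_k\big)-\epsilon_{k+1}.$$
By (3.2),
$$\langle\pi^*,Q_k\rangle-V_k+\beta\kappa_k=\beta\big(\mathrm{KL}(\pi^*\|\pi_k)-\mathrm{KL}(\pi^*\|\pi_{k+1})\big).\tag{A.5}$$
Integrate the first identity against $\rho^*$, use (A.5) and $\kappa_k\ge0$, and sum over $0\le k<K$. This gives
$$\sum_{k=1}^K\rho^*(Q^*-Q_k)\le H(4+\beta\log|\mathcal A|+K\theta).\tag{A.6}$$

**Part 2.** Let $d_k=Q_k-\mathbb T^{\pi_k}Q_k$. Then $|d_k|\le2$ and $Q_k-Q^{\pi_k}=\sum_{i\ge0}\gamma^i\mathbb P_k^id_k$. Since $\langle\pi_k-\pi_{k-1},Q_{k-1}\rangle\ge0$, we have
$$\mathbb T^{\pi_{k-1}}Q_{k-1}\le Q_k-\epsilon_k\le\mathbb T^{\pi_k}Q_{k-1}.\tag{A.7}$$
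It follows that
$$d_k\le\epsilon_k+\gamma\mathbb P_k(Q_{k-1}-Q_k)\le\gamma\mathbb P_kd_{k-1}+(I+\mathbb P_k)|\epsilon_k|.$$
For $k>J$, unroll this inequality $J$ times and truncate the series for $Q_k-Q^{\pi_k}$ after $J$ terms. We obtain
$$\rho^*(Q_k-Q^{\pi_k})\le4H\theta+\sum_{0\le i,j<J}\gamma^{i+j}\rho^*\mathbb P_k^i(\mathbb P_k\cdots\mathbb P_{k-j+1})(I+\mathbb P_{k-j})|\epsilon_{k-j}|.\tag{A.8}$$
The next lemma takes the place of all-policy concentrability.

**Lemma A.3.** Suppose that (4.2) holds. Let $k>J$, $0\le n\le2J$, and $k\ge t_1\ge\dots\ge t_n\ge m>k-J$, with $t_i-t_{i+1}\le1$. Then
$$\rho^*\mathbb P_{t_1}\cdots\mathbb P_{t_n}|\epsilon_m|\le5\theta.$$

*Proof.* The proof is in §D.3. ∎

Thus (A.8) is at most $4H\theta+10H^2\theta$. For $k\le J$, we use $Q_k-Q^{\pi_k}\le2$. Adding (A.6) gives
$$\mathrm{Reg}(K)\le\beta H\log|\mathcal A|+4H+2J+15H^2\theta K.$$
Since $L>2$, we have $4H+2J\le5HL$, which proves the theorem. ∎

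### A.3 Proof of Corollary 4.7

For the upper bound, apply Theorem 4.5 with $\varepsilon=1/K$ and $\beta=10HL^2$. Then $L=\Theta(\log K)$ and $L^2\Psi\le1$, so (4.2) holds for large $a$.

For the lower bound, first suppose that $\beta\le cH/(a\log K)$. Case 1 of Theorem 4.4 gives regret $(K-O(H))/1500=\Omega(H^2)$.

Otherwise, take one state and two actions with rewards $0$ and $-1$, and run without errors from $Q_0=0$. Under $\pi_k$, the bad action has probability $1/(1+\exp((k-1)/(\beta H)))$. Both assumptions hold, and the regret is at least $\gamma\min\{K,\beta H\}/4=\Omega(H^2/\log K)$. ∎

## B Supporting Results

The first lemma applies the stopping argument of John and Nirenberg (1961) to a log-likelihood ratio.

**Lemma B.1.** Let $\mu$ and $\mu'$ be equivalent probability measures on a finite space with filtration $(\mathcal F_i)$, and suppose that they agree on $\mathcal F_0$. Let $\Lambda_i$ be the log-likelihood ratio of $\mu$ to $\mu'$ on $\mathcal F_i$, and let $\tau$ be a bounded stopping time. Suppose that $\Lambda_i-\Lambda_{i-1}\le B$ for all $i$, and that
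$$\mathbb E_\mu[\Lambda_{\sigma'}-\Lambda_\sigma\mid\mathcal F_\sigma]\le B$$
for all stopping times $\sigma\le\sigma'\le\tau$. Then for every $E\in\mathcal F_\tau$ and integer $N\ge1$,
$$\mu(E)\le2^{-N}+\exp\big(N(3B+2)\big)\mu'(E).$$

*Proof.* Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $\Lambda-\Lambda_{\sigma_j}\ge2B+2$, capped at $\tau$. The increment $Y_j=\Lambda_{\sigma_{j+1}}-\Lambda_{\sigma_j}$ is at most $3B+2$.

Since $\mathbb E_\mu[\exp(-Y_j)\mid\mathcal F_{\sigma_j}]=1$, the negative part of $Y_j$ has conditional mean at most $1$. Its positive part therefore has conditional mean at most $B+1$. By Markov's inequality, $Y_j\ge2B+2$ has conditional probability at most $1/2$.

Hence, outside an event of probability $2^{-N}$, we have $\sigma_N=\tau$ and $\Lambda_\tau\le N(3B+2)$. Changing measure where this bound holds proves the claim. ∎

**Lemma B.2.** We have $\kappa_k\le3/(\beta+\beta^2)$. If $\beta\ge2$, then for every policy $\pi$, at every state,
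$$\kappa_k\le\beta^{-2}\big(2\langle\pi,Q_k^2-V_k^2\rangle+16\,\mathrm{KL}(\pi\|\pi_{k+1})\big).$$

*Proof.* Fix a state and let $A=Q_k-V_k$. Under $\pi_{k+1}$, it has mean zero and range at most $2$. Denote its variance by $\varsigma^2$. By (3.2), $\kappa_k=\log\langle\pi_{k+1},\exp(-A/\beta)\rangle$. The bound $|A|\le2$ and Hoeffding's lemma give $\kappa_k\le\min\{2/\beta,1/(2\beta^2)\}$, which implies the first claim.

For $\beta\ge2$, the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ gives $\kappa_k\le\varsigma^2/\beta^2$. The function $f=Q_k^2-V_k^2$ has mean $\varsigma^2$ under $\pi_{k+1}$ and satisfies $|f|\le\min\{1,2|A|\}$. The Donsker–Varadhan inequality therefore gives
$$-\langle\pi,f\rangle/8-\mathrm{KL}(\pi\|\pi_{k+1})\le\log\langle\pi_{k+1},\exp(-f/8)\rangle\le-\varsigma^2/16.$$
Rearranging proves the second claim. ∎

## C Proofs of Propositions

### C.1 Proof of Proposition 4.3

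Let $s$ be reachable from the support of $\rho$ in at least one step. Taking all $p_i$ uniform shows that $\rho^*(s,a)>0$, and hence $\pi^*(a|s)>0$, for every action $a$. Since $s$ is a successor of some pair, the Bellman optimality equation at that pair forces $\pi^*$ to be greedy at $s$. Thus every action is optimal at every reachable state, and the claim follows. ∎

### C.2 Proof of Proposition 4.6

**Part 1.** The update (3.4) replaces $V_k$ in the backup by $\tilde V_k=V_k-\beta\kappa_k$. Since $\pi_{k+1}$ maximizes $\langle p,Q_k\rangle-\beta\,\mathrm{KL}(p\|\pi_k)$, we have $\langle\pi_k,Q_k\rangle\le\tilde V_k\le V_k$. Hence $|\tilde V_k|\le1$, and (A.7) holds. The identity (A.5) gives (A.6) as before.

The identity (3.2) becomes $\log(\pi_{k+1}/\pi_k)=(Q_k-\tilde V_k)/\beta$. The proof in §D.3 therefore applies with $\tilde V$ in place of $V$ and without the terms $\kappa$. It gives $B=O(L^2H/\beta)$ for every $\beta$, as required.

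**Part 2.** For (3.5), keep $\theta$ and $J$ from §A.2. Fix $k\ge1$, and define
$$\Delta_k=\langle\pi_{k+1}-\pi_k,Q_k\rangle\ge\beta\kappa_k,\qquad z=|\langle\pi_{k+1}-\pi_k,\epsilon_k\rangle|.$$
We have $z\le\min\{4,\exp(2/\beta)\langle\pi_k,|\epsilon_k|\rangle\}$.

Let $\mu$ and $\mu'$ be the trajectory laws from $s_0\sim\nu^*$ under $\pi_{k+1}$ and $\pi_k$, respectively. Let $\mathcal F_i$ be generated by $s_0,a_0,\dots,s_i$. Let $\tau$ be the first time at which $z(s_i)>\theta$, capped at $J$. For $i<\tau$,
$$\beta\kappa_k(s_i)\le\Delta_k(s_i)\le\mathbb E_\mu[V^{\pi_k}(s_{i+1})\mid\mathcal F_i]-V^{\pi_k}(s_i)+3/H.$$
By telescoping, Lemma B.1 applies with $B=(2+3J/H)/\beta$.

By (4.1) and a union bound, $\mu'(z(s_\tau)>\theta)\le(J+1)\exp(2/\beta)\phi^*\delta/\theta$. Take $N=\lceil\log_2(1/\theta)\rceil$. Then (4.2) with $\Psi=1/\beta$ gives $\mu(z(s_\tau)>\theta)\le2\theta$. Consequently, $\sum_{i\ge0}\gamma^i\mathbb E_\mu z(s_i)\le13H\theta$.

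The performance difference identity (Kakade and Langford, 2002) states that
$$V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{i\ge0}\gamma^i\langle\pi'-\pi,Q^\pi\rangle(s_i)\,\Big|\,s_0=s\Big].$$
With $\pi'=\pi_{k+1}$ and $\Delta_k\ge0$, it gives $\nu^*\Delta_k\le\nu^*(V^{\pi_{k+1}}-V^{\pi_k})+13H\theta$. With $\pi'=\pi^*$, together with (A.5) and (4.1), it gives
$$\rho^*(Q^*-Q^{\pi_k})\le H\nu^*\big(\beta\,\mathrm{KL}(\pi^*\|\pi_k)-\beta\,\mathrm{KL}(\pi^*\|\pi_{k+1})+\Delta_k\big)+2H\theta.$$
Sum over $k$ and use $\mathrm{KL}(\pi^*\|\pi_1)\le\log|\mathcal A|+2/\beta$. The regret is at most $\beta H\log|\mathcal A|+4H+15H^2\theta K$. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma A.1

**Periodic Extension.** For $D<k<n$, set $q_k=-(D+1)^{-1}\sum_{j=0}^Dq_j$, and extend $q$ with period $n$. The entries sum to zero over a period, so $W$ is periodic as well. By (c) and $q_0(e)=0$, we have $W_k(e)\le1$ for $D\le k\le n$. Thus $Z'=\sum_{k=0}^{n-1}W_k(e)$ satisfies
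$$n/\xi\le Z\le Z'\le2Z,\qquad Z'/n\le\exp(5D/\lambda).$$

**The MDP.** Take a root state with $n$ risky actions and $n$ safe actions. The risky actions are the entry pairs of $n$ disjoint copies of the module. The safe actions lead to a separate terminal of value $0$. We continue to use hats for this system with discount factor $g$.

The actual MDP has discount factor $\gamma$ and reward $(1+\gamma)\hat r/10$. At each step it follows $\hat{\mathbb P}$ with probability $\gamma$, and otherwise it returns to the root. Substitution into the Bellman equation gives
$$10Q^\pi=\hat Q^\pi+\gamma\hat V^\pi(\mathrm{root}).\tag{D.1}$$
The stationary distribution of $\pi$ is the mixture, with weights $(1-\gamma)\gamma^j$, of the step-$j$ distributions of the hatted chain started from the root.

Given entries $q_k$ on the whole system with $|q_k|\le5$ and $q_0=0$, define
$$Q_k=(q_k+z_k)/10,\qquad z_0=0,\qquad z_{k+1}=\gamma z_k+\gamma(1-\gamma)v_k(\mathrm{root}).$$
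Then $|z_k|\le5$ and $|Q_k|\le1$. Starting from unit weights, (3.1) gives $\pi_{k+1}=p_k$. The error $\epsilon_k$ in (3.3) is nonzero exactly at the pairs that are faulty at time $k$.

**The Run.** The safe actions and their terminal always have entry $0$ and weight $1$. Call a copy *hidden* when the weight of its root action is at most $n/Z'$. A hidden copy is entered with probability at most $1/Z'$. All hidden copies together thus have stationary mass at most $\xi$. We proceed in three stages.

1. Run without faults for $k_1=\lceil(H+5D)/\alpha\rceil$ steps. The entries stay in $[-1,0]$. Comparison with the Bellman optimality operator gives $q_k\le\hat Q^*+g^k$. By (a), each risky weight ends at most $\exp((H-\alpha k_1)/\lambda)\le n/Z'$, so every copy is hidden.
2. In each copy, use constant entries bounded by $5$ to move the log-weights linearly to those of phase $n-1$ of the schedule, with target root weight $n/Z'$. This takes $O(k_1+\lambda\|\log W_0\|_\infty)$ steps, where $W_0$ is the initial weight of the schedule. The copy stays hidden and then waits with zero entries.
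3. Start the periodic schedule in the $n$ copies at $n$ consecutive iterations. A copy in phase $k$ has root weight $(n/Z')W_k(e)$.

**Assumption 4.1.** Every fault either is covered by (b) or occurs in a copy that is hidden under the preceding weights. The support of $\epsilon_k$ therefore has $\rho_k$-measure at most $2\xi$. Since $|\epsilon_k|\le2$, we obtain $\|\epsilon_k\|_{\rho_k,2}\le3\sqrt\xi$.

**Assumption 4.2.** Started copies occupy distinct phases, so their total root weight is at most $n$. Each other copy has root weight at most $1$. The safe actions thus have total probability at least $1/3$.

By (D.1), we may take $\pi^*$ to be uniform over the safe actions at the root. On the support of $\rho^*$, the distribution $\rho_k$ equals $\rho^*$ times the probability of a safe action. Hence $\mathrm d\rho^*/\mathrm d\rho_k\le3$.

**Suboptimality.** Once all copies have started, every phase is occupied, and the total risky weight is exactly $n$. By (d), copies of true value at most $-1/16$ have total root weight at least $(n/Z')(Z/2)\ge n/4$. Since all rewards are nonpositive, $\hat V^{\pi_k}(\mathrm{root})\le-1/128$. The optimal value at the root is $0$. By (D.1), $Q^*-Q^{\pi_k}\ge\gamma/1280\ge1/1500$ at every pair. ∎

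### D.2 Proof of Lemma A.2

**Part 1.** For type (i), we solve from the entrance toward the terminal. Prescribe $v_{k-1}(x_1)=u_{k-t}/g$. Given the desired outputs of $x_i$, we find forward entries $f_k$ that produce them, and then prescribe $v_{k-1}(x_{i+1})=f_k/g$. This makes the forward action at $x_i$ fault-free for $i<7T$.

At a single-action state, take $f_k=v_k(x_i)$. Let $\chi=1/(100T^2)$. We claim that at a gate we can take $f_k$ to be $v_k(x_i)$ times a factor in $[1,1+\chi]$. We argue by induction on $i$ and, for each $i$, on $k$.

If $v_k(x_i)=0$, take $f_k=0$. Otherwise $k>t-T$. By induction, the earlier forward entries at $x_i$ equal $g^{-i}u_{j+i-t}$ times factors between $1$ and $(1+\chi)^T\le1+1/(50T)$. The partial sums of $u$ are nonnegative, and $|g^{-i}u_j|\le4$. Therefore
$$S_{k-1}\ge-4T\cdot\frac4{50T}\ge-1.$$
For any candidate $|f_k|\le5$, the exponent in (A.3) is at most $-bT+6/\lambda\le-bT/2$. By (A.1), the denominator lies in $[1,1+\chi]$. Also, $(1+\chi)|v_k(x_i)|\le4(1+\chi)^T\le5$. The intermediate value theorem now gives a solution of (A.3) between $v_k(x_i)$ and $(1+\chi)v_k(x_i)$. This proves the claim and the bound on the entries.

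The state $x_{7T}$ leads to a terminal of value $0$. Its action is faulty only when $u_{k+7T-t}\ne0$, which requires $k\le t-3T$.

**Part 2.** For type (ii), let the entry at $x_{7T}$ be $0$ for $k\le t-3T$, and let it take its fault-free value $-g$ afterward. Define all other forward entries without faults. By (A.3), both the forward entry and the output at $x_i$ lie in $[-1,0]$ and vanish for $k\le t+4T-i$. This gives the claims about the signal.

For $t\le k\le t+3T$, every gate has $S_k=0$. Hence $p_k$ traverses the channel with probability at least $(1+\chi)^{-T}\ge1/2$. Since all rewards are nonpositive, the entering action has true value at most $-g^{7T+1}/2\le-1/4$.

Finally, for either type and $k\le t-3T$, every gate has forward weight $1$ and exit weight at least $\exp(bT)$ at time $k-1$. The probability of passing all $T$ gates is at most $\exp(-bT^2)$. ∎

### D.3 Proof of Lemma A.3

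Let $\mu$ be the law of $x_i=(s_i,a_i)$, $0\le i\le n$, where $x_0\sim\rho^*$ and $a_i\sim\pi_{t_i}(\cdot|s_i)$ for $i\ge1$. Let $\mathcal F_i$ be generated by $x_0,\dots,x_i$, and set $t_0=k$. Define
$$\tau=\min\{i:|\epsilon_t(x_i)|>\theta\text{ for some }t\in[m,t_i]\},$$
with $\tau=\infty$ if there is no such $i$. For $t\in[m,k]$, let
$$n_t=\max\{i\le n:t_i\ge t\},\qquad E_t=\{\tau\le n_t,\ |\epsilon_t(x_\tau)|>\theta\}.$$
Then $\mathbb E_\mu|\epsilon_m(x_n)|\le\theta+2\sum_t\mu(E_t)$. There are at most $J$ values of $t$, so it suffices to prove $\mu(E_t)\le2\theta/J$.

Fix $t$ and truncate the trajectory at $n_t$. Let $\mu'$ be the law that uses $\pi_t$ at every step $i\ge1$. By (4.1) and a union bound,
$$\mu'(E_t)\le(2J+1)\phi^*\delta/\theta.\tag{D.2}$$
We verify Lemma B.1 for the stopping time $\tau\wedge n_t$, with $B=O(L^2\Psi)$. The increments of the log-likelihood ratio are at most $2J/\beta$, so only the conditional means remain to be bounded.

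**Interpolation.** Fix stopping times $\sigma\le\sigma'\le\tau\wedge n_t$, and write $\mathbb E_\sigma=\mathbb E_\mu[\,\cdot\mid\mathcal F_\sigma]$. For $t\le\ell\le t+3J$, define
$$t_i^\ell=\max\{t,\min\{t_i,\ell-i\}\},\qquad B_\ell=\mathbb E_\sigma\sum_{\sigma<i\le\sigma'}\mathrm{KL}\big(\pi_{t_i}\|\pi_{t_i^\ell}\big)(s_i).$$
Then $B_{t+3J}=0$, and $B_t$ is the conditional mean that we need to bound.

The indices $t_i^\ell$ and $t_i^{\ell+1}$ differ exactly when $t\le\ell-i<t_i$. In that case they equal $\ell-i$ and $\ell-i+1$. Since $t_i+i$ is nondecreasing, the set
$$\mathcal I=\{i:\sigma<i\le\sigma',\ t\le\ell-i<t_i\}$$
is an interval. Moreover, $\{i\in\mathcal I\}\in\mathcal F_{i-1}$. For $i\in\mathcal I$, write $X_i=Q_{\ell-i}(x_i)$ and $Y_i=V_{\ell-i}(s_i)$. By (3.2),
$$B_\ell-B_{\ell+1}=\mathbb E_\sigma\sum_{i\in\mathcal I}\big((X_i-Y_i)/\beta+\kappa_{\ell-i}(s_i)\big).\tag{D.3}$$

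**Telescoping.** The event $\{i,i+1\in\mathcal I\}$ belongs to $\mathcal F_i$ and implies $i<\tau$. On this event, $|\epsilon_{\ell-i}(x_i)|\le\theta\le1/H$, so (3.3) gives
$$\big|X_i-\mathbb E_\mu[Y_{i+1}\mid\mathcal F_i]\big|\le3/H.$$
Since $|X_i|,|Y_{i+1}|\le1$, Jensen's inequality also gives $X_i^2\le\mathbb E_\mu[Y_{i+1}^2\mid\mathcal F_i]+6/H$.

Pair each $X_i$ with $Y_{i+1}$, which leaves only the last $X$ and the first $Y$ unpaired. With $R=2+12J/H=O(L)$, we obtain
$$\mathbb E_\sigma\sum_{i\in\mathcal I}(X_i-Y_i)\le R,\qquad\mathbb E_\sigma\sum_{i\in\mathcal I}(X_i^2-Y_i^2)\le R.\tag{D.4}$$

**Arbitrary Temperature.** Combine (D.3), (D.4), and the first claim of Lemma B.2. Summing over the $3J$ values of $\ell$ gives
$$B_t\le3J\Big(\frac R\beta+\frac{6J}{\beta+\beta^2}\Big)=O\Big(L^2\Big(\frac H\beta+\frac{H^2}{\beta+\beta^2}\Big)\Big).$$

**High Temperature.** Suppose that $\beta\ge10\sqrt{HL}$. Apply the second claim of Lemma B.2 at iteration $\ell-i$ and state $s_i$, with $\pi=\pi_{t_i}$. The resulting divergences are among the nonnegative terms that define $B_{\ell+1}$. By (D.4),
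$$\mathbb E_\sigma\sum_{i\in\mathcal I}\kappa_{\ell-i}(s_i)\le\beta^{-2}(2R+16B_{\ell+1}).$$
Thus (D.3) gives $B_\ell\le(1+16\beta^{-2})B_{\ell+1}+2R/\beta$. Since $48J\le\beta^2$,
$$B_t\le\frac{6JR}\beta\exp(48J/\beta^2)=O(L^2H/\beta).$$

**Conclusion.** In both cases Lemma B.1 applies with $B=O(L^2\Psi)$. Take $N=\lceil\log_2(J/\theta)\rceil=O(L)$. By (D.2) and (4.2) with a sufficiently large $C$,
$$\mu(E_t)\le\frac\theta J+\exp\big(N(3B+2)\big)\frac{(2J+1)\phi^*\delta}\theta\le\frac{2\theta}J.$$
This proves the lemma. ∎
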